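# Pairwise Comparisons Match Any Linear Feedback in Inference-Time Personalized Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost when a system personalizes its response using only a consistent user's comparisons between responses in a fixed pool. Existing guarantees grow with the embedding dimension or the pool size, so they say little when queries are too few to identify the best response. We prove guarantees that depend on neither. The user's linear utility has a Gaussian prior, and the benchmark is the best adaptive strategy that makes $T$ exact, real-valued measurements of the preference vector in arbitrary directions. This benchmark includes ratings, rankings, and queries about newly generated responses. If utilities have an independent component of relative size $\tau$, then $\mathrm{poly}(T,1/\epsilon,1/\tau)$ comparisons attain a $1-\epsilon$ fraction of the benchmark. For every pool, with no such condition, $\mathrm{poly}(T)$ comparisons attain an $\Omega(1/\log T)$ fraction. Comparisons need not determine the numerical utilities that the benchmark relies on. Our method instead answers the benchmark's questions on behalf of a random twin of the user.

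## 1 Introduction

Pădurean et al. [1] personalize a generative model by sampling a pool of $K$ responses and asking the user to compare a few pairs. Their method, UserAlign, treats the answers as consistent and maintains the version space of a $d$-dimensional linear utility. Their theory covers a noisy variant, with a query bound of order $dK^2$ times problem-dependent factors. They leave richer feedback and adaptive generation as future directions. This raises a question about the interface itself: *with a limited budget, can richer feedback achieve something that comparisons within the pool cannot?*

Bounds for finding the best response do not answer this. When $d$ and $K$ are large, the best response may be out of reach for every interface. The relevant target is what richer feedback could achieve on the given pool. There is also reason to expect a gap. Ratings can be averaged to detect a weak signal shared by many responses, whereas a consistent user reveals only an order. Repeating a comparison gives no information about the size of a utility gap.

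In this paper, we show that the gap is only polynomial in the number of queries. Our contributions are as follows:

- We formulate a pool-by-pool comparison between ordinal feedback and arbitrary linear feedback. (Section 3)
- We develop TwinAlign, which converts any linear-feedback strategy into a comparison strategy on a nondegenerate pool, with arbitrarily small loss and polynomial overhead. (Section 4.1)
- We prove a logarithmic-factor guarantee for all pools, and show that a superlinear overhead is necessary. (Section 4.2)

## 2 Related Work

| Work | Feedback | Target | Bound depends on |
|---|---|---|---|
| Pădurean et al. [1] | Noisy comparisons | Best response | $d$, $K$ |
| Cohen-Addad et al. [3] | Consistent comparisons | Best response | Conic dimension, $\log K$ |
| Kayal et al. [4] | Noisy comparisons | Best response | Information gain |
| Wüthrich et al. [5] | Exact ratings | Fraction of the best utility | $\log K$ |
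| This paper | Consistent comparisons | Best $T$-query strategy | $T$ (and $\epsilon,\tau$ in Theorem 1) |

Kane et al. [2] showed that sorting a sample allows many further answers to be inferred. Cohen-Addad et al. [3] used this idea to optimize over a point set of conic dimension $k$ with $O(k\log k\log K)$ comparisons. We also sort and exploit near ties. We count those ties through the range of the utilities, which removes the dimension.

The closest result in spirit is that of Kayal et al. [4]. For common kernels, they recover the worst-case sample complexity of scalar feedback using Bradley–Terry–Luce (BTL) comparisons. There the answer probabilities encode utility gaps, and the guarantee needs a budget exceeding the information gain. Wüthrich et al. [5] study budgets too small to find the optimum, and obtain roughly a $\sqrt{\log T/\log K}$ fraction of it from $T$ ratings. We borrow their use of symmetry to relate the range of observed utilities to the maximum.

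Our proofs also use posterior sampling [6], the elliptical potential [7], information bounds for adaptively chosen queries [8], Maurey's sampling argument, and Dudley's chaining.

## 3 Problem Formulation

**System-user interaction.** Fix a prompt and identify each response with its feature vector. The pool is a finite set $\mathcal Y\subset\mathbb R^d$ with $K\ge2$ elements, and $D=\max_{y\in\mathcal Y}\|y\|$. The user has utility $\langle\theta,y\rangle$, where $\theta\sim\mathcal N(0,I_d)$. Every centered Gaussian prior on the utilities can be written in this way.

We consider two kinds of adaptive, randomized strategies. Each ends by returning some $\hat y\in\mathcal Y$.

- A *comparison* chooses $y,y'\in\mathcal Y$ and reveals which has higher utility.
- A *measurement* chooses any $z\in\mathbb R^d$ and reveals $\langle\theta,z\rangle$ exactly.

**Objective.** Let $V_{\rm cmp}(n)$ and $V_{\rm lin}(T)$ be the suprema of $\mathbb E\langle\theta,\hat y\rangle$ over strategies with $n$ comparisons and $T$ measurements, respectively. One measurement simulates a rating, a consistent comparison, or a BTL comparison, and $j$ measurements simulate a ranking of $j$ responses. The queried responses need not belong to the pool. After $T$ measurements the posterior mean has expected squared norm at most $T$, so
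$$V_{\rm cmp}(T)\le V_{\rm lin}(T)\le D\sqrt T .$$
We seek a converse to the first inequality.

**Nondegenerate pools.** A pool is *$\tau$-nondegenerate* if $\|\sum_y c_y y\|\ge\tau D\|c\|_2$ for all $c\in\mathbb R^{\mathcal Y}$. This holds, for any embedding and any pool size, when each utility includes an independent $\mathcal N(0,\tau^2D^2)$ term for the part of the user's taste that the embedding misses. That term is fixed throughout the session, so the user remains consistent.

## 4 Methodology

**Preliminaries.** Our strategies maintain a list of responses sorted by the user's preference, inserting new responses by binary search. Given the system's history, $\theta$ is a standard Gaussian restricted to the convex cone defined by this order. This cone is the version space of [1]. We write $\hat\theta$ for the current posterior mean. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

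### 4.1 Theoretical Framework for TwinAlign

A preparatory step (Lemma 1) replaces the measurement strategy by a strategy $\pi$ that requests $m$ *noisy ratings* $\langle\theta,y\rangle+\mathcal N(0,1)$ of pool responses. We let its last request be its output. The main task is to run $\pi$ without obtaining any rating.

**Algorithm 1: TwinAlign**

1. **Input:** rating strategy $\pi$ and number of episodes $M$.
2. Start the list with an arbitrary response $y_0$.
3. For each of $M$ episodes:
   - Let $P$ project onto the span of the current list, and draw $\theta^\sharp$ from the current posterior.
   - Start $\pi$ with a fresh seed.
   - For $t=1,\dots,m$, insert the requested response $y_t$, update $\hat\theta$, and give $\pi$ the answer
   $$Z_t=\langle\theta^\sharp,Py_t\rangle+\langle\hat\theta,P^\perp y_t\rangle+\mathcal N(0,1).$$
4. **Output:** the response at the top of the list.

Each episode imitates the *twin* $\theta'=P\theta^\sharp+P^\perp\theta$, which has exactly the prior distribution. The twin's utilities may differ substantially from the user's. We show that in some episode the imitation is accurate, and the twin gains almost nothing over the response already at the top. That response must then be as good as the output of $\pi$ in expectation.

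**Theoretical Analysis.** The starting point is that a few responses carry almost all the uncertainty about a sorted list. Fix $\eta>0$, and call the first listed response a *landmark*. After each insertion, while some listed response has posterior mean utility more than $\eta$ away from that of every landmark, make it a landmark. All proofs are in Appendix C.

**Proposition 1.** *Consider any strategy that maintains a sorted list. Let $R$ be the expected difference between the largest and smallest utilities in its final list. The final number $k$ of landmarks satisfies $\mathbb E(k-1)\le32R/\eta$. At all times, each listed $y$ has a landmark $\ell$ with $|\langle\hat\theta,y-\ell\rangle|\le\eta$ and $\mathbb E[\langle\theta,y-\ell\rangle^2\mid\text{history}]\le17\eta^2$.*

Our main result is the following.

**Theorem 1.** *For every $\tau$-nondegenerate pool, $T\ge1$, and $\epsilon\in(0,1)$, TwinAlign with suitable $\pi$ and $M$ uses at most $n=\lceil(2T/(\epsilon\tau))^C\rceil$ comparisons and has expected utility at least $(1-\epsilon)V_{\rm lin}(T)$. In particular,*
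$$V_{\rm cmp}(n)\ge(1-\epsilon)V_{\rm lin}(T).$$

### 4.2 Arbitrary Pools

In a degenerate pool, the span of the list can contain directions that barely affect any listed response, and the preceding analysis fails. A different strategy gives an unconditional guarantee.

**Theorem 2.** *For every pool and every $T\ge1$, with $n=\lceil(2T)^C\rceil$,*
$$V_{\rm cmp}(n)\ge\frac{V_{\rm lin}(T)}{C\log(2T)}.$$

For scale, a knockout tournament among $n$ responses chosen in advance attains at most $D\sqrt{2\log n}$, whereas $V_{\rm lin}(T)$ can have order $D\sqrt T$. The next proposition shows that the overhead in Theorem 1 cannot be linear, and that neither theorem extends to unrestricted questions.

**Proposition 2.** *(i) For each $T\ge400$ there is a $(1/\sqrt2)$-nondegenerate pool with $V_{\rm cmp}(n)\le V_{\rm lin}(T)/2$ whenever $n\le T^2/(2^{13}\log T)$. (ii) There is a $1$-nondegenerate pool on which $T$ unrestricted yes/no questions attain utility $c\sqrt T$, while $V_{\rm cmp}(n)\le\sqrt{2\log(2n+1)}$.*

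## 5 Concluding Discussions

On nondegenerate pools, ratings, rankings, and synthesized queries save at most a polynomial number of interactions over pairwise comparisons. On all pools, the same holds up to a logarithmic factor in utility. Since $K$ does not enter the bounds, the pool may consist of every response the model can generate up to a fixed length.

Several limitations remain. First, we do not know whether the logarithm in Theorem 2 is necessary. Second, our exponents are large and unoptimized, and we do not address the cost of computing a good benchmark strategy. The results describe what the interface can achieve and are not yet a practical method. Finally, the guarantees hold in expectation under a known centered Gaussian prior.

## A Table of Contents

- Section B states the standard facts we use.
- Section C proves the results in the order in which they were stated.

## B Standard Facts

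Let $\gamma$ denote the standard Gaussian measure.

- **(F1)** The restriction of $\gamma$ to a convex set of positive measure has covariance at most $I$ and log-concave marginals [9].
- **(F2)** A real log-concave variable $X$ with standard deviation $s>0$ has density at most $1/s$, and $\mathbb P(|X-\mathbb EX|>ts)\le e^{1-t}$ [10].
- **(F3)** Any law $\mu$ has a coupling $(X,G)$ with $\gamma$ such that $\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$ [11].
- **(F4)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [12].

If $P$ projects onto the span of the list, the posterior constrains only $P\theta$. Hence $P^\perp\theta$ is conditionally a standard Gaussian on the orthogonal complement, independent of $P\theta$, and $P\hat\theta=\hat\theta$.

## C Proofs

**Proof of Proposition 1.** Let $X\ge0$ be the utility gap between two listed responses, with posterior mean $a$ and standard deviation $s$. By Markov's inequality and (F2), $1/2\le\mathbb P(X\le2a)\le2a/s$. Thus $s\le4a$ and $\mathbb EX^2\le17a^2$, which gives the second assertion.

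Also $\mathbb P(X\le a/16)\le1/4$. This follows from (F2) if $s\ge a/4$, and from Chebyshev's inequality otherwise. Apply it to the gaps between a new landmark and its at most two neighboring landmarks. With conditional probability at least $1/2$, its true utility is more than $\eta/16$ away from those of all earlier landmarks. The number of new landmarks with this property is at most $16/\eta$ times the final range. Taking expectations proves the first assertion. ∎

### C.1 Nondegenerate Pools

**Proof Sketch of Theorem 1.** Normalize $D=1$. The proof has three steps:

- Lemma 1 replaces measurements by noisy ratings.
- Lemmas 2 and 3 show that sorting usually determines the user's preference along each new direction added to the span.
- Lemma 4 finds an episode in which the twin is imitated accurately and gains almost nothing over the top of the list.

**Lemma 1.** *For $\alpha\in(0,1)$, a strategy with $T$ measurements can be replaced by one with $\mathrm{poly}(T/\alpha)$ noisy ratings, losing at most $\alpha$ in expected utility.*

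**Proof of Lemma 1.** Put $\sigma=\alpha/(2T)$. We remove one measurement at a time, allowing any Gaussian belief $\mathcal N(\mu,\Gamma)$ with $\Gamma\preceq I$. Condition on the strategy's seed, and let $z$ be its first measurement. If $z^\top\Gamma z=0$, this measurement is redundant.

Otherwise, while some $y\in\mathcal Y$ satisfies $\langle\Gamma z,y\rangle^2>\sigma^2z^\top\Gamma z$, rate $y$ and update $(\mu,\Gamma)$. Each update subtracts $\langle\Gamma z,y\rangle^2/(1+y^\top\Gamma y)$ from $z^\top\Gamma z$, so multiplies it by at most $1-\sigma^2/2$. After $j$ ratings, however, $\Gamma$ is at least $1/(1+j)$ times its initial value. The loop therefore ends after $O(\sigma^{-2}\log(2/\sigma))$ ratings.

With the updated belief, put
$$w=\frac{\Gamma z}{\sqrt{z^\top\Gamma z}},\qquad \zeta=\frac{\langle\theta-\mu,z\rangle}{\sqrt{z^\top\Gamma z}},\qquad \tilde\theta=\theta+(\zeta'-\zeta)w,$$
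where $\zeta'$ is a privately drawn standard Gaussian. Given the ratings, $\theta-\zeta w$ is independent of $\zeta$. Thus $\tilde\theta$ has the same law as $\theta$.

Run the strategy on $\tilde\theta$. Its first answer is known from $\zeta'$, and each later answer requires one measurement of $\theta$. Since $|\langle w,y\rangle|\le\sigma$ throughout the pool, the loss is at most $2\sigma$. Induction on the number of measurements finishes the proof. ∎

Now consider Algorithm 1, and put $L=mM+1$. Index the insertions by $i$, starting with that of $y_0$. Let $\mathcal F_i$ be the history after insertion $i$ and $\Sigma_i$ the posterior covariance. Let $u_i$ be the unit Gram–Schmidt vector added to the span, with $u_i=0$ for a repeated response. Each nonzero $u_i$ contributes a fresh standard Gaussian coordinate. Therefore the projection of $\theta$ onto the span has expected squared norm at most $L$.

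**Lemma 2.** *The list of Algorithm 1 satisfies $R\le C\sqrt{m\log L}$.*

**Proof of Lemma 2.** Every answer has second moment at most $2L+1$. Hence the event $\mathcal G$ that all answers lie in $[-L^2,L^2]$ fails with probability at most $3/L^2$.

Given $\theta$ and an episode's seed, that episode's answer vector has density at most $1$, because of the added noise. Its requests are functions of the seed and the answers. Integrating over the box gives, for each requested $y$,
$$\mathbb E\big[e^{\langle\theta,y\rangle^2/4}\mathbf 1_{\mathcal G}\big]\le\sqrt2\,(2L^2)^m .$$
Summing over the list and applying Jensen's inequality bounds the contribution of $\mathcal G$ to $R$ by $C\sqrt{m\log L}$. By Cauchy–Schwarz, its complement contributes at most $2\sqrt{L\cdot3/L^2}$. ∎

Use landmarks with $\eta=L^{-1/2}$. Proposition 1 and Lemma 2 give $\mathbb Ek\le C\sqrt{mL\log L}$.

**Lemma 3.** *We have $B:=\sum_i\mathbb E[u_i^\top\Sigma_iu_i]\le C\tau^{-2}\sqrt m\,L^{3/4}\log^2L$.*

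**Proof of Lemma 3.** Ignore repeated responses, and write $u_i=\sum_{j\le i}c_{ij}y^{(j)}$, where $y^{(j)}$ is the response inserted at step $j$. The $u_i$ are orthonormal, so nondegeneracy gives $\|(c_{ij})\|_{\rm op}\le1/\tau$. Let $\ell_j$ be the landmark assigned to $y^{(j)}$ just after its insertion. Define
$$b_i=\sum_{j\le i}c_{ij}\ell_j,\qquad W=\sum_i\langle\theta,u_i-b_i\rangle^2,\qquad W_i=\mathbb E[W\mid\mathcal F_i].$$
The vector $b_i$ is $\mathcal F_i$-measurable and has norm at most $\sqrt L/\tau$. Moreover $W\le\tau^{-2}\sum_j\langle\theta,y^{(j)}-\ell_j\rangle^2$, so $\mathbb EW\le17/\tau^2$.

Let $G_i=I+\sum_{j\le i}b_jb_j^\top$. Then
$$G_i\preceq3I+2\sum_{j\le i}(u_j-b_j)(u_j-b_j)^\top .$$
We have $\Sigma_i\preceq I$ and $\sum_{j\le i}(u_j-b_j)^\top\Sigma_i(u_j-b_j)\le W_i$. Hence $\|\Sigma_i^{1/2}G_i\Sigma_i^{1/2}\|_{\rm op}\le3+2W_i$, or equivalently $\Sigma_i\preceq(3+2W_i)G_i^{-1}$.

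All the $b_i$ lie in the span of the landmarks, so
$$\sum_ib_i^\top G_i^{-1}b_i\le\log\det G_{\rm final}\le k\log(1+L^2/\tau^2).$$
For any $\Lambda>0$,
$$u_i^\top\Sigma_iu_i\le\mathbf 1\{W_i>\Lambda\}+2(u_i-b_i)^\top\Sigma_i(u_i-b_i)+2(3+2\Lambda)\,b_i^\top G_i^{-1}b_i .$$
Summing and taking expectations yields
$$B\le(L/\Lambda+2)\,\mathbb EW+2(3+2\Lambda)\log(1+L^2/\tau^2)\,\mathbb Ek .$$
Take $\Lambda=L^{1/4}$. ∎

Call a number *small* if it is at most $C(m/\tau)^CL^{-c}$. Write $X\approx0$ if $\mathbb E\min(1,|X|)$ is small.

**Lemma 4.** *The expected utility of Algorithm 1 is at least that of $\pi$ minus a small number.*

**Proof of Lemma 4.** *Step 1: choosing an episode.* The subscripts "old" and "end" refer to the start and end of an episode. Consider the three quantities
$$\mathbb P(\text{a landmark is created in the episode}),\qquad \sum_{i\text{ in the episode}}\mathbb E[u_i^\top\Sigma_iu_i],\qquad \mathbb E\|P(\hat\theta_{\rm end}-\hat\theta_{\rm old})\|^2. \tag{1}$$
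Their sums over all episodes are at most $\mathbb Ek$, $B$, and $B$. For the third, the martingale $\langle\hat\theta,u_i\rangle$ has total variance at most $\mathbb E[u_i^\top\Sigma_iu_i]$ after insertion $i$. By Lemma 3, some episode makes all three small. Fix that episode.

*Step 2: the twin is imitated accurately.* Define an *ideal* version of this episode, in which $\pi$ receives noisy ratings from $\theta'=P\theta^\sharp+P^\perp\theta$. Given $\mathcal F_{\rm old}$, the vectors $\theta'$ and $\theta$ have the same law. In the ideal episode, $\mathbb E\langle\theta',y_m\rangle$ is therefore the expected utility of $\pi$.

Compare the real and ideal laws of $(\mathcal F_{\rm old},\theta,\theta^\sharp,\text{seed},Z)$. By the chain rule,
$$\mathrm{KL}(\text{real}\,\|\,\text{ideal})=\tfrac12\sum_{t=1}^m\mathbb E_{\rm real}\langle\theta-\hat\theta_t,P^\perp y_t\rangle^2,$$
where $\hat\theta_t$ is the posterior mean used in $Z_t$. The vector $P^\perp y_t$ has norm at most $1$ and lies in the span of the $u_i$ added so far in this episode. Each expectation is thus bounded by the second quantity in (1). By Pinsker's inequality, statements of the form $X\approx0$ transfer between the two laws.

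*Step 3: the output nearly ties an old response.* Work under the real law, and put
$$h=\hat\theta_{\rm old}+P^\perp\theta,\qquad r=P\theta-\hat\theta_{\rm old},\qquad r^\sharp=P\theta^\sharp-\hat\theta_{\rm old}.$$
Then $\theta=h+r$ and $\theta'=h+r^\sharp$. By the last two quantities in (1), the projection of $h-\hat\theta_{\rm end}$ onto the span of the list at the episode's end has small expected squared norm. So $h$ and $\hat\theta_{\rm end}$ give approximately equal utilities, uniformly over that list.

Let $y^\circ$ minimize $|\langle h,y_m-y^\circ\rangle|$ over the old list, and put $q=y_m-y^\circ$. Except with small probability, the landmark of $y_m$ belongs to the old list. Consequently $\langle h,q\rangle\approx0$ and $\langle\hat\theta_{\rm end},q\rangle\approx0$.

For $w\in(0,1]$, the responses whose posterior mean at the episode's end is within $w$ of that of $y_m$ form an $\mathcal F_{\rm end}$-measurable interval of the list. Its true range has conditional expectation at most $2w$. Hence
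$$\mathbb E\min(1,|\langle\theta,q\rangle|)\le2w+w^{-1}\,\mathbb E\min(1,|\langle\hat\theta_{\rm end},q\rangle|).$$
Optimizing $w$ gives $\langle\theta,q\rangle\approx0$, and so $\langle r,q\rangle\approx0$.

*Step 4: the twin sees the same tie.* Switch to the ideal law. Let $\mathcal A=(\mathcal F_{\rm old},P^\perp\theta,\text{seed})$. The vector $q$ is a function of $(\mathcal A,Z)$, and is now independent of $r$ given $\mathcal F_{\rm old}$. Put $s^2=q^\top P\Sigma_{\rm old}Pq$. By (F2), $|\langle r,q\rangle|\ge s/4$ with conditional probability at least $1/2$. Thus $s\approx0$.

The vector $q$ does depend on $r^\sharp$, but only through $m$ noisy answers. Since $\mathbb E\|r^\sharp\|^2\le L$, the Gaussian channel bound gives
$$I(r^\sharp;Z\mid\mathcal A)\le\tfrac m2\log(1+L).$$
Let $Q=|\langle r^\sharp,q\rangle|/s$, with $0/0=0$. If $r^\sharp$ and $Z$ were independent given $\mathcal A$, then (F2) would give $\mathbb Ee^{Q/2}\le C$. The Donsker–Varadhan inequality therefore gives $\mathbb EQ\le Cm\log L$.

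With $a=\mathbb E\min(1,s)$, we obtain $\mathbb E\min(1,sQ)\le\sqrt a\,(1+\mathbb EQ)$, which is small. Hence
$$\langle\theta',q\rangle=\langle h,q\rangle+\langle r^\sharp,q\rangle\approx0 .$$

*Step 5: conclusion.* Let $y^{\rm top}$ head the old list, and put $X=\max(0,\langle\theta',y_m-y^{\rm top}\rangle)$. The twin orders the old list as the user does, so $X\le|\langle\theta',q\rangle|$ and $X\approx0$.

For the same reason, $X\le|\langle\theta',y_m-y_0\rangle|$. Given only the seed and its $m$ noisy ratings, $\theta'$ has covariance at most $I$ and a mean of expected squared norm at most $m$. Thus $\mathbb EX^2\le4(m+1)$, and Cauchy–Schwarz shows that $\mathbb EX$ is small.

Finally, $\mathbb E\langle\theta',y^{\rm top}\rangle=\mathbb E\langle\theta,y^{\rm top}\rangle$, and the algorithm's output is at least as good for the user as $y^{\rm top}$. ∎

**Full Proof of Theorem 1.** One comparison between distinct $y,y'$ attains $\|y-y'\|/\sqrt{2\pi}\ge\tau/2$, so $V_{\rm lin}(T)\ge\tau/2$. Put $\alpha=\epsilon\tau/6$. Choose a measurement strategy within $\alpha$ of optimal, and apply Lemma 1 to obtain $\pi$ with $m=\mathrm{poly}(T/\alpha)$. Taking $M=\mathrm{poly}(m/\alpha)$ makes the loss in Lemma 4 at most $\alpha$. The total loss is at most $3\alpha\le\epsilon V_{\rm lin}(T)$, and the number of comparisons is at most $L\lceil\log_2L\rceil$. ∎

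### C.2 Arbitrary Pools

**Proof Sketch of Theorem 2.** We simulate the measurement strategy on private random answers, and use comparisons to choose between alternative continuations of the simulation.

- Lemma 5 bounds the number of independent directions in which these continuations differ substantially.
- Lemma 6 converts this into a bound on the number of choices at each scale.
- Chaining over $O(\log T)$ scales bounds the value of the measurement strategy.

Translating the pool changes neither $V_{\rm cmp}$ nor $V_{\rm lin}$. Assume that $0\in\mathcal Y$ and that the diameter is $1$. Put $U=V_{\rm cmp}(n)\ge1/3$. We may assume $U\le\sqrt T$, since otherwise the theorem is immediate.

Any list built with at most $n$ comparisons has $R\le2U$. Indeed, one may output its top, or reverse all the user's answers and output its bottom.

**A private simulation.** Fix a measurement strategy with expected utility $V$. By fixing its seed, orthogonalizing, and adding dummy coordinates, assume that it is deterministic with orthonormal measurements $z_1,\dots,z_T$. Its answers are then independent standard Gaussians.

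Generate these answers privately as the unit increments of a Brownian motion $(\beta_t)_{t\le T}$. The conditional mean of the output,
$$a_t=\mathbb E[\hat y\mid\beta_{[0,t]}]=a_0+\int_0^tv_s\,d\beta_s,$$
is a continuous martingale in $\operatorname{conv}\mathcal Y$. Itô's isometry gives
$$V=\mathbb E\int_0^T\langle z_{\lceil t\rceil},v_t\rangle\,dt,\qquad \mathbb E\int_0^T\|v_t\|^2dt\le1. \tag{2}$$

Fix $\sigma\in[1/(2T),1]$, and generate $\beta$ in rounds. Suppose round $i$ starts at time $t$, and let $H=\operatorname{span}(\Delta_1,\dots,\Delta_{i-1})$.

1. Draw two independent continuations of $\beta$. Stop each at the first time $t'$ with $\|P_H^\perp(a_{t'}-a_t)\|=\sigma$, in which case it is *full*, or else at time $T$.
2. Let $a^+,a^-$ be the two final values of $a$, and put $\Delta_i=a^+-a^-$.
3. Keep the continuation selected by a fair sign $\omega_i$.
4. Stop if the kept continuation is not full or if $i=N_{\max}:=\lceil\sigma^{-4}\rceil$.

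Let $N$ be the number of rounds and $\bar N=\mathbb EN$. The kept pieces, extended to time $T$, form a Brownian motion. Write $H_t$ for the subspace in use at time $t$, frozen after the last round.

By (2), the expected number of full kept pieces is at most $\sigma^{-2}$. So the cap stops the rounds before time $T$ with probability at most $\sigma^2$, and the remaining variance is then at most $1$. Each round has a projected increment of norm at most $\sigma$. Hence
$$\mathbb E\int_0^T\|P_{H_t}^\perp v_t\|^2dt\le2\sigma^2\bar N. \tag{3}$$

Let $A$ be the matrix with columns $\Delta_1,\dots,\Delta_N$, and let $\nu(s)$ count its singular values that are at least $s$.

**Lemma 5.** *For $s\ge\sigma/6$, we have $\mathbb E\nu(s)\le C\sqrt{U\bar N/s}$.*

**Proof of Lemma 5.** Put $\delta=\sqrt{U/(s\bar N)}$ and $\eta=s\delta$. We must show $\mathbb E\nu(s)\le C\delta\bar N$, so assume $\delta<1$.

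*Step 1: a comparison strategy.* Start a list with the response $0$. Run the rounds above in $M=\lceil4N_{\max}^2(1+64U/\eta)/\eta^2\rceil$ episodes that share this list, choosing the signs as follows.

In round $i$, approximate each of $a^\pm$ to within $\eta$ by an average of $\lceil\eta^{-2}\rceil$ pool responses. Such averages exist by Maurey's sampling argument. Insert these responses, let $\hat\theta_{(i)}$ be the resulting posterior mean, and put $x_i=\langle\hat\theta_{(i)},\Delta_i\rangle$.

Let $\mathcal T_i$ record only the continuations and signs drawn so far in this episode. Let $\mu_i$ be a conditional median of $x_i$ given $\mathcal T_i$. Randomize ties so that $\operatorname{sign}(x_i-\mu_i)$ is conditionally fair. Set $\omega_i$ equal to this sign with probability $(1+\delta)/2$, and to its opposite otherwise.

Since $\eta\ge c\sigma^{5/2}$ and $U\le\sqrt T$, this uses $\mathrm{poly}(T)$ comparisons. We choose the exponent in Theorem 2 so that this number is at most $n$. Proposition 1 then gives $\mathbb E(k-1)\le64U/\eta$.

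Each $\omega_i$ is fair given $\mathcal T_i$, so the complete record $\mathcal T$ of an episode has the law of the private simulation. Given $\theta$ as well, the mean of $\omega_i$ is at most $\delta$ in absolute value. The continuations use private randomness. The chain rule therefore gives
$$I(\theta;\mathcal T)\le\delta^2\bar N. \tag{4}$$

At the end of any episode, the system could output a random response whose mean is the last kept value of $a$. The move to the midpoint $(a^++a^-)/2$ has conditional mean zero, even given $\theta$. The expected utility of this output is therefore
$$\tfrac12\,\mathbb E\sum_i\omega_ix_i=\tfrac\delta2\,\mathbb E\sum_i|x_i-\mu_i|\le U. \tag{5}$$

*Step 2: removing the uncertainty of the landmarks.* At the end of an episode put $r=\theta-\hat\theta_{\rm end}$. Under the posterior, let $\rho$ be the best linear predictor of $r$ from the values $\langle r,\ell\rangle$ at the landmarks. Then $\langle r-\rho,\ell\rangle=0$ for every landmark. The covariance of $\rho$ is at most $I$ and has rank at most $k-1$, because the first landmark is $0$. Thus
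$$\mathbb E\|\rho\|^2\le64U/\eta. \tag{6}$$

Let $b_i$ be the difference of the two averages in round $i$, with each response replaced by its landmark at that time. The posterior standard deviation of $\langle\theta,\Delta_i-b_i\rangle$ is then at most $2\eta+2\sqrt{17}\,\eta\le11\eta$. We have
$$\langle\theta-\rho,\Delta_i\rangle-x_i=\langle\theta-\rho-\hat\theta_{(i)},\Delta_i-b_i\rangle+\langle\hat\theta_{\rm end}-\hat\theta_{(i)},b_i\rangle .$$
Subtracting $\rho$ only decreases conditional covariance, so the first term has conditional expected absolute value at most $11\eta$.

The second term is at most twice the largest revision of the posterior mean of a landmark present in round $i$. Each landmark's posterior mean has total variance at most $1$ after its creation. For fixed $i$, the revisions in different episodes occur over disjoint time intervals. Averaged over episodes, the expected sum of the absolute second terms is therefore at most $2N_{\max}\sqrt{\mathbb Ek/M}\le\eta$.

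Fix an episode that attains this bound. Together with (5), the vector $\xi=A^\top(\theta-\rho)-(\mu_i)_i$ satisfies
$$\mathbb E\|\xi\|_1\le2U/\delta+12\eta\bar N. \tag{7}$$

*Step 3: testing against an independent Gaussian.* Write $\nu=\nu(s)$ and $\bar\nu=\mathbb E\nu$. Apply (F3) conditionally on $\mathcal T$. By (4), there is $G\sim\gamma$, independent of $\mathcal T$, with $\mathbb E\|\theta-G\|^2\le2\delta^2\bar N$.

Let $\Pi$ project onto the left singular vectors of $A$ with singular value at least $s$, and let $A^\dagger$ be the pseudoinverse. The rows $c_i$ of $A^\dagger\Pi$ satisfy $\|c_i\|\le1/s$ and $\sum_i\|c_i\|^2\le\nu/s^2$. By (F4) and Chebyshev's inequality, the symmetric convex set $\mathcal K=\{x:\|A^\dagger\Pi x\|_\infty\le4/s\}$ has
$$\gamma(\mathcal K)\ge\prod_i\big(1-s^2\|c_i\|^2/16\big)\ge e^{-\nu/8}.$$
Let $G^*$ be the point of $\mathcal K$ nearest to $G$. Applying (F3) to $\gamma$ conditioned on $\mathcal K$ gives $\mathbb E\|G-G^*\|^2\le\bar\nu/4$. Consequently
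$$\mathbb E\langle\Pi G^*,G\rangle\ge\bar\nu/2,\qquad \mathbb E\|\Pi G^*\|^2\le9\bar\nu/4 .$$

The vector $u=A^\dagger\Pi G^*$ is odd in $G$, and the medians are determined by $\mathcal T$. Hence $\mathbb E\sum_iu_i\mu_i=0$, and $\mathbb E\langle\Pi G^*,\theta-\rho\rangle=\mathbb E\langle u,\xi\rangle$. Using (6), (7), and Cauchy–Schwarz,
$$\frac{\bar\nu}2\le\frac32\sqrt{\bar\nu}\left(\sqrt{2\delta^2\bar N}+\sqrt{64U/\eta}\right)+\frac4s\left(\frac{2U}\delta+12\eta\bar N\right).$$
Since $U/\eta=U/(s\delta)=\eta\bar N/s=\delta\bar N$, this gives $\bar\nu\le C\delta\bar N$. ∎

**Lemma 6.** *We have $\bar N\le CU/\sigma$.*

**Proof of Lemma 6.** Call a round *fresh* if $\|P_H^\perp\Delta_i\|\ge\sigma/2$, and let $F$ count the fresh rounds. Given the past, the two projected increments $X^\pm$ are independent, centered, and bounded in norm by $\sigma$.

If $\|X^+\|=\sigma$, Markov's inequality applied to $\sigma+\langle X^-,X^+/\sigma\rangle$ shows that the round is fresh with probability at least $1/3$. The kept continuation has the same law as the first one, and it is full in every round except possibly the last. Thus $\bar N\le1+3\mathbb EF$.

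The fresh columns of $A$ span a parallelepiped of volume at least $(\sigma/2)^F$. The product of the $F$ largest singular values $s_j$ of $A$ is at least this volume. Hence
$$F\le\sum_j\max\{0,\log(6s_j/\sigma)\}=\int_{\sigma/6}^\infty\nu(s)\,\frac{ds}s .$$
Lemma 5 now gives $\bar N\le1+C\sqrt{U\bar N/\sigma}$. Since $U/\sigma\ge1/3$, the claim follows. ∎

**Full Proof of Theorem 2.** Let $J=\lceil\log_2T\rceil$. Couple the private simulations at scales $\sigma=2^{-j}$, $0\le j\le J$, so that they keep the same Brownian path. Let $P_{j,t}$ project onto the sum of their subspaces $H_t$ for indices $0,\dots,j$, and put $P_{-1,t}=0$.

These subspaces increase with $t$, and the measurements are orthonormal. Lemma 6, (2), and (3) therefore give
$$\mathbb E\int_0^T\|P_{j,t}z_{\lceil t\rceil}\|^2dt\le\mathbb E\operatorname{rank}P_{j,T}\le CU2^j,\qquad \mathbb E\int_0^T\|P_{j,t}^\perp v_t\|^2dt\le CU2^{-j}$$
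for $-1\le j\le J$.

Insert $I=\sum_{j=0}^J(P_{j,t}-P_{j-1,t})+P_{J,t}^\perp$ into (2). By Cauchy–Schwarz, each of the first $J+1$ terms contributes at most $CU$. The last contributes at most $\sqrt{T\cdot CU2^{-J}}\le CU$. Thus $V\le CU\log(2T)$, and taking the supremum over measurement strategies proves the theorem. ∎

### C.3 Lower Bounds

**Proof of Proposition 2.** (i) Put $\sigma=8\sqrt{\log T}/T$. For $b\in\{\pm1\}^T$, define
$$y_b=\sigma\sum_{t=1}^Tb_t\,e_{b_1\cdots b_{t-1}}+f_b,$$
where all the vectors $e_\cdot$ and $f_\cdot$ are orthonormal. Then $D^2=1+\sigma^2T\le2$, so the pool is $(1/\sqrt2)$-nondegenerate. Measuring the coordinate at the current prefix and following its sign attains $\sigma T\sqrt{2/\pi}\ge6\sqrt{\log T}$.

A strategy with $n$ comparisons involves at most $2n$ responses. Reveal the exact utility of each when it first appears. Its $f$-coordinate is fresh unit-variance noise, so the total information about the $e$-coordinates is at most $n\sigma^2T$. By (F3), their posterior mean has expected squared norm at most $2n\sigma^2T$. They therefore contribute at most $\sigma^2T\sqrt{2n}\le\sqrt{\log T}$ to the expected utility.

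The $f$-coordinates of the queried responses and of the output, in order of first appearance, are independent standard Gaussians. They contribute at most $\sqrt{2\log(2n+1)}\le2\sqrt{\log T}$. The total is at most $3\sqrt{\log T}$.

(ii) Take $2^T$ orthonormal responses. Asking for the $T$ bits of the index of the best response attains the expected maximum, which is at least $c\sqrt T$. The bound for comparisons follows as for the $f$-coordinates above. ∎
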